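\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[colorlinks, citecolor={blue}]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{main}{Theorem}
\theoremstyle{definition}
\newtheorem{invisimark}[thm]{}
\numberwithin{equation}{section}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\mo}{m_{\mathrm{opt}}}
\newcommand{\tmo}{\widetilde m_{\mathrm{opt}}}
\newcommand{\M}{\mathcal M}
\newcommand{\sP}{s_{\mathcal P}}

\title{The optimal time to clean your room}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Martin and Shankar asked how large an unsorted pile should be allowed to grow before it is returned to sorted shelves holding $n$ objects. For equally likely requests, complete memory and numbered shelves, they solved an approximate problem and conjectured that the true answer is asymptotic to $3\log_2 n$. We prove their conjecture and, for $n\ge 6$, locate the true optimum among two consecutive integers. We also show that, with numbered shelves and costs depending only on the size of the pile, the uniform distribution gives the largest optimum for every $n$. Finally, for equally likely requests, we find the optimum up to a bounded error in all four of their models.
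\end{abstract}

\maketitle

\section*{Introduction}

A reader owns $n$ books and keeps them in alphabetical order. Fetching one takes about $\log_2 n$ comparisons, and so does putting it back. A book left on the desk costs nothing for the moment, and it may be quick to find again. But the desk has to be searched one book at a time, so this advantage is lost as the pile grows. Suppose the reader clears the desk whenever it holds $m$ books. Which $m$ makes the average cost of a request smallest?

This question is due to Martin and Shankar \cite{MS}, who call the answer $\mo(n)$. They consider four models, according to whether the reader remembers what is on the desk and whether each book has a numbered place on the shelves. Their main results concern a reader with complete memory and numbered shelves, who wants each book equally often. Here they prove an upper bound of about $4\log_2 n$ for $\mo(n)$. The cost is the expectation of a ratio, which is awkward to handle, so they go on to replace it with a ratio of expectations. Their main theorem places the minimizer of this approximate cost at about $3\log_2 n$, with two possible values. They conjecture that $\mo(n)$ is at least this large and has the same asymptotic. They also expect that unequal request probabilities can only lower the optimum. We know of no later work on these questions.

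We settle them by working directly with the true cost. The main point is that the difference between the costs at $m$ and $m+1$ is governed by the mean of an explicit distribution on $\{0,\ldots,m-1\}$, and such means can be compared without being computed.

Section \ref{setup-sec} recalls the problem and states the three main theorems. Section \ref{cost-sec} derives the formula for the difference of consecutive costs. Section \ref{unif-sec} applies it to the uniform distribution and proves the conjectures (Theorem \ref{main1}). In Section \ref{nonunif-sec} we show that, for numbered shelves, the uniform distribution is extremal (Theorem \ref{main2}). Section \ref{four-sec} treats all four models (Theorem \ref{main3}). The recurring symbols are collected in Appendix \ref{app}. Numbered references to \cite{MS} follow the arXiv version.

\section{General setup}\label{setup-sec}

\subsection{The problem}\hfill

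Let $\mathbf X$ be a set of $n$ objects, and let $\mu$ be a probability distribution on $\mathbf X$ giving each object positive mass. We write $u$ for the uniform distribution. Objects are requested independently according to $\mu$, and each joins the pile the first time it is requested. Let $\ell_m$ be the number of requests needed to bring the pile to size $m$. For $1\le j<n$, let $\tau_j$ count the requests for an object already in the pile while the pile has size $j$, and put $\tau_0=0$. Thus
\[ \ell_m=m+\tau_1+\cdots+\tau_{m-1}. \]

A search for an object in a pile of size $j$ costs $\sP(j)$. If we clean up at size $m$, then fetching and later reshelving an object costs $s^*(m)$, averaged over the $m$ objects. The quantity to be minimized over $1\le m\le n$ is
\begin{equation}\label{F-def}
F(m)=E\left[\frac{K_m}{\ell_m}\right],\qquad K_m=m\,s^*(m)+\sum_{j=1}^{m-1}\tau_j\,\sP(j).
\end{equation}
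We denote the smallest minimizer by $\mo(n;\mu)$, and set $\mo(n)=\mo(n;u)$.

\subsection{The four models}\hfill

The costs of a successful and a failed binary search among $j$ objects are taken to be
\[ b(j)=\Big(1+\frac1j\Big)\log_2(j+1)-1,\qquad b_f(j)=\log_2(j+1). \]
For later use, note that
\begin{equation}\label{b-deriv}
\frac1{3x}\le b'(x)=\frac{x-\ln(1+x)}{x^2\ln 2}\le\frac1{x\ln2}\qquad(x\ge1).
\end{equation}
Put $\sigma_j=b(n-j)+b_f(n-j-1)$. The models of \cite{MS} are as follows.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c|c}
 &\text{memory}&\text{shelves}&s^*(m)&\sP(j)\\ \hline
\M_1&\text{none}&\text{unnumbered}&\frac1m\sum_{j=0}^{m-1}\sigma_j&b_f(n-j)+\frac{j+1}2\\
\M_2&\text{none}&\text{numbered}&2b(n)&b_f(n)+\frac{j+1}2\\
\M_3&\text{complete}&\text{unnumbered}&\frac1m\sum_{j=0}^{m-1}\sigma_j&\frac{j+1}2\\
\M_4&\text{complete}&\text{numbered}&2b(n)&\frac{j+1}2
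\end{array}
\]
For $\mu=u$, \eqref{F-def} is the expression for the cost given in \cite[\S2.6]{MS}. For other $\mu$ we keep the same costs, so that they depend only on the size of the pile. In $\M_4$ this is exactly the formulation of \cite[\S5]{MS}. In the models without memory it means that the shelves are always searched first.

For $\M_4$ and $\mu=u$, the approximate cost of \cite[\S4]{MS} is $\widetilde F(m)=E[K_m]/E[\ell_m]$. Its smallest minimizer is denoted $\tmo(n)$.

\subsection{Overview}\hfill

For $\M_4$, Martin and Shankar prove that $\mo(n)<4b(n)$ and that
\begin{equation}\label{MS-thm}
3b(n)-\tfrac32\le\tmo(n)<3b(n)+\tfrac12\qquad(n\ge5);
\end{equation}
see \cite[Proposition 2 and Theorem 3]{MS}. Their Conjectures 4.1 and 4.4 assert that $\mo(n)\ge\tmo(n)$ and $\mo(n)\sim3b(n)$. Our first theorem proves both, and gives a formula for $\mo(n)$ that is exact for almost all $n$. Define
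\[ m^*(n)=\min\Big\{m\ge1: m+\frac2{m+3}\ge3b(n)\Big\}. \]

\begin{main}\label{main1}
Consider $\M_4$ with the uniform distribution.
\begin{enumerate}
\item For every $n$, the cost $F$ is strictly decreasing up to $\mo(n)$ and nondecreasing afterwards, and $\tmo(n)\le\mo(n)\le m^*(n)$.
\item For every $n\ge6$,
\[ \lfloor3b(n)\rfloor\le\tmo(n)\le\mo(n)\le\lceil3b(n)\rceil. \]
\item We have $\mo(n)=m^*(n)$ for all but $O(\log^3T)$ of the integers $n\le T$.
\end{enumerate}
\end{main}

Part (2) also sharpens the lower bound in \eqref{MS-thm}. The next theorem confirms, for numbered shelves, the expectation with which \cite[\S5]{MS} closes.

\begin{main}\label{main2}
Consider $\M_2$ or $\M_4$. For every $n$ and every distribution $\mu$,
\[ \mo(n;\mu)\le\mo(n). \]
In particular, in $\M_4$ we always have $\mo(n;\mu)\le\lceil3b(n)\rceil$.
\end{main}

The closest earlier result of this kind that we know is due to Anceaume, Busnel, Schulte-Geers and Sericola \cite[Theorem 2]{ABSS}: the uniform distribution makes each $\ell_m$ stochastically smallest. Our problem involves a function of all the $\ell_j$ which is not monotone, so their result does not apply directly.

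Lastly, we can handle every model at the price of a bounded error.

\begin{main}\label{main3}
Let $\alpha=\frac32$ for $\M_1$ and $\M_2$, and let $\alpha=3$ for $\M_3$ and $\M_4$. There is an absolute constant $C$ such that, in each model, for all $n$ and $\mu$,
\[ |\mo(n)-\alpha\log_2n|\le C\qquad\text{and}\qquad\mo(n;\mu)\le\alpha\log_2n+C. \]
\end{main}

The introduction of \cite{MS} predicts growth no faster than $4\log_2n$ for all models and distributions, and Theorem \ref{main3} proves this with a smaller constant. It also shows that the asymptotic $4\log_2 n$ for $\M_3$, suggested by the numerics in \cite[Remark 4.6]{MS}, does not hold.

\section{Differences of expected costs}\label{cost-sec}

Fix $1\le m<n$, and abbreviate $\ell=\ell_m$ and $\ell'=\ell_{m+1}=\ell+\tau_m+1$. Sums over $j$ run from $0$ to $m-1$ unless indicated otherwise. Set
\[ U=\sum_j(m-j)\tau_j,\qquad N=U\Big(\frac1\ell-\frac1{\ell'}\Big),\qquad D=\frac m\ell-\frac{m+1}{\ell'}. \]
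Both $N$ and $D$ are bounded random variables.

We shall often use Chebyshev's association inequality, in the following form. If a positive measure on $\mathbb R$ is multiplied by a positive nondecreasing function, then the mean of any nondecreasing function (with respect to the normalized measure) does not decrease. Multiplying by a nonincreasing function has the opposite effect. We refer to this as \emph{reweighting}.

\subsection{Waiting for one more object}\hfill

\begin{lemma}\label{path-lem}
Let $V=\sum_j(\sP(m)-\sP(j))\tau_j$ and $\eta_m=(m+1)(s^*(m)-s^*(m+1))$. Then
\[ \frac{K_{m+1}}{\ell'}-\frac{K_m}{\ell}=V\Big(\frac1\ell-\frac1{\ell'}\Big)-\big(s^*(m)-\sP(m)\big)D-\frac{\eta_m}{\ell'}. \]
\end{lemma}

\begin{proof}
We have
\begin{align*}
K_m-\ell\,\sP(m)&=m\big(s^*(m)-\sP(m)\big)-V,\\
K_{m+1}-\ell'\sP(m)&=(m+1)\big(s^*(m)-\sP(m)\big)-\eta_m-V.
\end{align*}
Divide by $\ell$ and $\ell'$ respectively, and subtract.
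\end{proof}

\subsection{A shift identity}\hfill

Let $x_1,\ldots,x_{m+1}$ be distinct objects, and put $q_j=\mu(x_1)+\cdots+\mu(x_j)$. The probability that these are the first $m+1$ objects to enter the pile, in this order, and that $\tau_j=k_j$ for $1\le j\le m$, is
\begin{equation}\label{joint}
\prod_{i=1}^{m+1}\mu(x_i)\prod_{j=1}^mq_j^{k_j}.
\end{equation}
Hence, conditionally on the order of entry, the $\tau_j$ are independent and geometric:
\begin{equation}\label{geom}
P(\tau_j=k)=(1-q_j)q_j^k,\qquad 0=q_0<q_1<\cdots<q_m<1.
\end{equation}
For $\mu=u$ this holds unconditionally, with $q_j=j/n$.

Write $\tau=(\tau_1,\ldots,\tau_m)$, and let $e_1,\ldots,e_m$ be the standard unit vectors. Under \eqref{geom}, a shift of the summation index gives the familiar identity
\begin{equation}\label{shift}
E[\tau_j\,g(\tau)]=q_j\,E[(\tau_j+1)\,g(\tau+e_j)]\qquad(1\le j\le m)
\end{equation}
for bounded $g$. The same device, deleting a repeated request, appears in \cite[\S2.5]{MS}.

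\begin{lemma}\label{shift-lem}
Let the $\tau_j$ be independent with laws \eqref{geom}. For a bounded function $f$ and $0\le j<m$, put
\[ W_j[f]=E\left[\frac{(\tau_j+1)(\tau_m+1)}{(\ell+1)(\ell'+1)}\,f(\ell'+1)\right]. \]
Then
\[ E[Nf(\ell')]=\sum_j(m-j)q_jW_j[f],\qquad E[Df(\ell')]=q_mW_0[f]+\sum_j(q_m-q_j)W_j[f]. \]
\end{lemma}

\begin{proof}
Observe that
\[ N=\sum_j(m-j)\frac{\tau_j(\tau_m+1)}{\ell\ell'},\qquad D=\frac{\tau_m}{\ell'}-\sum_j\frac{\tau_j(\tau_m+1)}{\ell\ell'}. \]
For $j<m$, \eqref{shift} gives $E[\tau_j(\tau_m+1)f(\ell')/(\ell\ell')]=q_jW_j[f]$; when $j=0$ both sides vanish. Applying \eqref{shift} to $\tau_m$, and then using $\ell+1=(\tau_0+1)+\sum_j(\tau_j+1)$, we get
\[ E\Big[\frac{\tau_m}{\ell'}f(\ell')\Big]=q_mE\Big[\frac{\tau_m+1}{\ell'+1}f(\ell'+1)\Big]=q_m\Big(W_0[f]+\sum_jW_j[f]\Big). \qedhere \]
\end{proof}

Taking $f=1$ and averaging over the order of entry shows that $E[D]>0$ for every $\mu$. That is, $mE[1/\ell_m]$ is strictly decreasing in $m$, as anticipated for $\mu=u$ in \cite[Remark 2.7]{MS}.

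\subsection{Thresholds}\hfill

We may now define
\[ c_m(\mu)=\frac{E[N]}{E[D]},\qquad\theta_m(\mu)=\frac34\big(m+1+c_m(\mu)\big). \]
These numbers do not depend on the model. When $\mu=u$ we write simply $c_m$ and $\theta_m$.

For numbered shelves we have $V=U/2$ and $\eta_m=0$, so Lemma \ref{path-lem} gives
\begin{equation}\label{threshold}
F(m+1)-F(m)=\frac23E[D]\big(\theta_m(\mu)-\xi\big),\qquad
\xi=\begin{cases}3b(n)-\frac32b_f(n)&\text{in }\M_2,\\ 3b(n)&\text{in }\M_4.\end{cases}
\end{equation}

Let $\omega_0=2m$, and let $\omega_j=m-j$ for $1\le j<m$. For $\mu=u$, Lemma \ref{shift-lem} becomes
\begin{equation}\label{unif-shift}
E[Nf(\ell')]=\frac1n\sum_jj\,\omega_jW_j[f],\qquad E[Df(\ell')]=\frac1n\sum_j\omega_jW_j[f].
\end{equation}

\begin{prop}\label{mean-prop}
The number $c_m$ is the mean of $j\in\{0,\ldots,m-1\}$ with respect to the weights $\omega_jw_{m,j}$, where
\[ w_{m,j}=\int_0^1\frac{\kappa_m(x)}{n-jx}\,dx,\qquad\kappa_m(x)=\frac{(1-x)x^m}{\prod_{i=1}^m(n-ix)}. \]
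\end{prop}

\begin{proof}
By \eqref{unif-shift}, it suffices to show that $W_j[1]$ is proportional to $w_{m,j}$. As in \cite[Lemma 2.4]{MS}, we write reciprocals as integrals:
\[ \frac{\tau_m+1}{(\ell+1)(\ell'+1)}=\frac1{\ell+1}-\frac1{\ell'+1}=\int_0^1x^\ell(1-x^{\tau_m+1})\,dx. \]
Now use independence, together with the formulas
\[ E[x^{\tau_i}]=\frac{n-i}{n-ix},\qquad E[(\tau_j+1)x^{\tau_j}]=\frac{n\,E[x^{\tau_j}]}{n-jx},\qquad E[1-x^{\tau_m+1}]=\frac{n(1-x)}{n-mx}. \qedhere \]
\end{proof}

\section{The uniform distribution}\label{unif-sec}

Throughout this section $\mu=u$.

\subsection{The approximate thresholds}\hfill

Since $K_m$ and $\ell_m$ are affine in $\tau$, the cost $\widetilde F(m)$ is obtained from $K_m/\ell_m$ by replacing each $\tau_j$ with its mean $j/(n-j)$. Lemma \ref{path-lem} is an algebraic identity, so it survives this substitution, under which
\[ \ell\ell'D=\sum_j(\tau_m-\tau_j)=\frac n{n-m}\sum_j\frac{m-j}{n-j},\qquad\ell\ell'N=\frac n{n-m}\sum_j\frac{j(m-j)}{n-j}. \]
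Let $\widetilde c_m$ be the mean of $j$ with respect to the weights $(m-j)/(n-j)$, and put $\widetilde\theta_m=\frac34(m+1+\widetilde c_m)$. It follows that
\begin{equation}\label{approx-threshold}
\widetilde F(m+1)-\widetilde F(m)\quad\text{has the sign of}\quad\widetilde\theta_m-3b(n).
\end{equation}
This is the criterion on which the proof of \eqref{MS-thm} in \cite{MS} rests.

\begin{lemma}\label{tilde-lem}
For $1\le m<n$,
\[ m+\frac12\le\widetilde\theta_m\le m+\frac12+\frac{(m-1)(m+2)}{8(3n-2m+2)}. \]
\end{lemma}

\begin{proof}
The weights $m-j$ give mean $(m-1)/3$. Reweighting by $1/(n-j)$ proves the lower bound.

For the upper bound, put $S=\sum_j(m-j)/(n-j)$. Then
\begin{equation}\label{S-eq}
S\,(n-\widetilde c_m)=\sum_j(m-j)=\frac{m(m+1)}2.
\end{equation}
Let $y=n-\frac{m-1}2$, $v=\frac{m^2-1}{12}$ and $h=\frac{m-1}6$. The numbers $d_j=j-\frac{m-1}2$ are symmetric about $0$ and have mean square $v$. By Jensen's inequality,
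\[ \frac1m\sum_j\frac1{n-j}=\frac1m\sum_j\frac y{y^2-d_j^2}\ge\frac y{y^2-v}. \]
Therefore
\[ \frac Sm\le1-\frac{(n-m)y}{y^2-v}=\frac{m+1}2\cdot\frac{y-h}{y^2-v}. \]
Now \eqref{S-eq} gives $n-\widetilde c_m\ge(y^2-v)/(y-h)=y+h-(v-h^2)/(y-h)$, that is,
\begin{equation}\label{ctilde-bd}
\widetilde c_m\le\frac{m-1}3+\delta,\qquad\delta=\frac{(m-1)(m+2)}{6(3n-2m+2)}.
\end{equation}
This is the required bound.
\end{proof}

\subsection{The true thresholds}\hfill

\begin{lemma}\label{true-lem}
For $1\le m<n$ we have $\theta_m\le\widetilde\theta_m$ and
\[ m+\frac2{m+3}\le\theta_m\le m+\frac2{m+3}+\frac{m^2}{4n}. \]
Equivalently to the last display, $0\le c_m-\frac{m^2-1}{3(m+3)}\le\frac{m^2}{3n}$.
\end{lemma}

\begin{proof}
We have $\sum_j\omega_j=m(m+3)/2$ and $\sum_jj\omega_j=(m^3-m)/6$. So the weights $\omega_j$ give mean $\frac{m^2-1}{3(m+3)}$, and
\[ \frac34\Big(m+1+\frac{m^2-1}{3(m+3)}\Big)=m+\frac2{m+3}. \]
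Since $w_{m,j}$ increases with $j$, the lower bound follows from Proposition \ref{mean-prop} by reweighting.

On the other hand, $(n-j)w_{m,j}$ decreases with $j$, because $(n-j)/(n-jx)$ does for $0<x<1$. Hence $c_m$ is at most the mean for the weights $\omega_j/(n-j)$. These differ from the weights defining $\widetilde c_m$ by an extra mass $m/n$ at $j=0$. Using \eqref{S-eq}, we find
\[ c_m\le\frac{S}{S+m/n}\,\widetilde c_m=\frac{(m+1)\,\widetilde c_m}{m+3-2\widetilde c_m/n}. \]
In particular $c_m\le\widetilde c_m$, and $(m+3)c_m\le(m+1)\widetilde c_m+2\widetilde c_m^{\,2}/n$.

Since $3n-2m+2\ge n+2\ge m+2$, \eqref{ctilde-bd} gives $\widetilde c_m\le\frac{m-1}2$ and $\delta\le\frac{(m-1)(m+2)}{6n}$. Thus
\[ c_m-\frac{m^2-1}{3(m+3)}\le\delta+\frac{(m-1)^2}{2n(m+3)}\le\frac{(m-1)(m+5)}{6n}\le\frac{m^2}{3n}. \qedhere \]
\end{proof}

\begin{lemma}\label{mono-lem}
The sequence $\theta_1,\ldots,\theta_{n-1}$ is strictly increasing.
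\end{lemma}

\begin{proof}
We show that $c_{m+1}\ge c_m$ for $m+1<n$. The ratio $w_{m+1,j}/w_{m,j}$ is the mean of the increasing function
\[ \frac{\kappa_{m+1}(x)}{\kappa_m(x)}=\frac x{n-(m+1)x} \]
with respect to the measure $\kappa_m(x)\,dx/(n-jx)$ on $(0,1)$. Passing from $j$ to $j+1$ multiplies this measure by $(n-jx)/(n-(j+1)x)$, which increases with $x$. So $w_{m+1,j}/w_{m,j}$ is nondecreasing in $j$.

Passing from $m$ to $m+1$ multiplies $\omega_j$ by $(m+1-j)/(m-j)$ for $0\le j<m$, and this also increases with $j$. Thus the weights for $c_{m+1}$ arise from those for $c_m$ by a nondecreasing reweighting, followed by adding mass at the larger point $j=m$. Neither step lowers the mean.
\end{proof}

By \eqref{threshold} and Lemma \ref{mono-lem}, in both $\M_2$ and $\M_4$ we have
\begin{equation}\label{criterion}
m\ge\mo(n)\iff\theta_m\ge\xi\qquad(1\le m<n).
\end{equation}

\subsection{Proof of Theorem \ref{main1}}\hfill

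(1) The shape of $F$ follows from \eqref{threshold} and \eqref{criterion}. If $\mo(n)\le m<n$, then $\widetilde\theta_m\ge\theta_m\ge3b(n)$. So $\widetilde F$ is nondecreasing from $\mo(n)$ onward, and $\tmo(n)\le\mo(n)$.

If $m=m^*(n)<n$, then $\theta_m\ge3b(n)$ by Lemma \ref{true-lem}, so $\mo(n)\le m^*(n)$. If $m^*(n)\ge n$, this inequality is trivial.

\medskip
(2) As $m^*(n)\le\lceil3b(n)\rceil$, only the first inequality remains. Put $k=\lfloor3b(n)\rfloor$. We claim that
\begin{equation}\label{k-ineq}
(k-2)(k+9)<12n\qquad(n\ge6).
\end{equation}
The function $b$ is increasing, and
\[ 3b(6)<6.9,\qquad3b(8)<7.7,\qquad3b(11)<8.8,\qquad3b(15)=9.8. \]
So for $n=6$, for $7\le n\le8$, for $9\le n\le11$ and for $12\le n\le15$, the left side of \eqref{k-ineq} is at most $60$, $80$, $102$ and $126$ respectively. This suffices in each case.

For $n\ge16$, put $x=3\log_2n\ge12$. We have
\[ b(n)-\log_2n+1=\log_2\Big(1+\frac1n\Big)+\frac{\log_2(n+1)}n<\frac23, \]
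so $k\le x-1$. It is then enough that $(x-3)(x+8)<12\cdot2^{x/3}$. This holds at $x=12$. It persists for larger $x$, since the logarithmic derivative of the left side is at most $\frac19+\frac1{20}<\frac{\ln2}3$. This proves \eqref{k-ineq}.

Since $(n-1)(n+10)\ge12n$ for $n\ge5$, \eqref{k-ineq} implies $k\le n$. For $1\le m\le k-1$ it also gives $(m-1)(m+10)<12n$, which is the same as $(m-1)(m+2)<4(3n-2m+2)$. By Lemma \ref{tilde-lem}, $\widetilde\theta_m<m+1\le3b(n)$ for these $m$. By \eqref{approx-threshold}, $\widetilde F$ is strictly decreasing up to $k$, so $\tmo(n)\ge k$.

\medskip
(3) Suppose $m=\mo(n)<m^*(n)$. Apart from finitely many $n$, we have $m<n$. Then \eqref{criterion} and Lemma \ref{true-lem} give
\[ m+\frac2{m+3}<3b(n)\le m+\frac2{m+3}+\frac{m^2}{4n}. \]
If $n_1<n_2$ both satisfy this with the same $m$, then by \eqref{b-deriv}
\[ \frac{n_2-n_1}{n_2}\le3b(n_2)-3b(n_1)\le\frac{m^2}{4n_2}. \]
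Each $m$ therefore accounts for at most $1+m^2/4$ values of $n$. Summing over $m<3b(T)$ gives $O(\log^3T)$ exceptions. \qed

\subsection*{Remarks}\hfill

\begin{invisimark}
Both ends of the interval in Theorem \ref{main1}(2) occur. Let $n$ be large, and write $3b(n)=k+\varphi$ with $0\le\varphi<1$. If $0<\varphi\le2/(k+3)$, then $\mo(n)=k$. If $\frac14\le\varphi\le\frac12$, then $\theta_k<3b(n)\le\widetilde\theta_k$, so $\mo(n)=k+1$. Moreover $\tmo(n)=k$ in this case, by \eqref{MS-thm} when $\varphi\le\frac12$. Each case happens infinitely often, because $3b(n)$ tends to infinity in steps of size $O(1/n)$. In particular, the true and approximate optima differ infinitely often.
\end{invisimark}

\begin{invisimark}
For $n=20$, Lemmas \ref{tilde-lem} and \ref{true-lem} give $\theta_{10}<10.83<3b(20)<11$. Hence $\mo(20)=11$, in agreement with \cite[Table 4.1]{MS}. The values plotted in \cite[Figure 1]{MS}, which put the minimum at $10$, must contain a small numerical error.
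\end{invisimark}

\section{Arbitrary distributions}\label{nonunif-sec}

Theorem \ref{main2} will follow from a comparison of thresholds.

\begin{prop}\label{compare-prop}
For every $\mu$ and $1\le m<n$, we have $c_m(\mu)\ge c_m$.
\end{prop}

The proof has two ingredients. The likelihood ratio of $\tau$ under $\mu$ and under $u$ is monotone in a suitable order, and, under $u$, the conditional mean of $N-c_mD$ given $\ell'$ changes sign only once. We use subscripts on $E$ to indicate the distribution. We also use the coordinates
\[ r_j=\tau_1+\cdots+\tau_j,\qquad0\le r_1\le\cdots\le r_m, \]
in which $\ell=m+r_{m-1}$, $\ell'=m+1+r_m$ and $U=r_1+\cdots+r_{m-1}$.

\subsection{The likelihood ratio}\hfill

Let $p_\mu(k)$ be the probability that $\tau=k$, and put $\Lambda=p_\mu/p_u$. The next lemma is proved by a standard interchange argument.

\begin{lemma}\label{LR-lem}
For every $k\in\mathbb Z_{\ge0}^m$,
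\[ p_\mu(k+e_1)\ge\frac{p_\mu(k+e_2)}2\ge\cdots\ge\frac{p_\mu(k+e_m)}m\ge\frac{p_\mu(k)}n. \]
Consequently $\Lambda$ is a nondecreasing function of $(r_1,\ldots,r_m)$ in the coordinatewise order.
\end{lemma}

\begin{proof}
For an ordering $x=(x_1,\ldots,x_n)$ of all of $\mathbf X$, let $\pi(x)$ be the product \eqref{joint} divided by $(n-m-1)!$. Put $A_i=\sum_x\pi(x)\mu(x_i)$. Then
\[ p_\mu(k)=A_1+\cdots+A_n,\qquad p_\mu(k+e_j)=A_1+\cdots+A_j. \]
It is therefore enough to show that $A_i\ge A_{i+1}$ for $1\le i<n$.

Let $x'$ be $x$ with its $i$th and $(i+1)$st entries exchanged. If $\mu(x_i)\ge\mu(x_{i+1})$, then $\pi(x)\ge\pi(x')$, since the exchange increases neither $\prod_{h\le m+1}\mu(x_h)$ nor any $q_j$. Hence
\[ A_i-A_{i+1}=\frac12\sum_x\big(\pi(x)-\pi(x')\big)\big(\mu(x_i)-\mu(x_{i+1})\big)\ge0. \]

As $p_u(k+e_j)=(j/n)p_u(k)$, we obtain $\Lambda(k+e_1)\ge\cdots\ge\Lambda(k+e_m)\ge\Lambda(k)$. Raising $r_m$ by one replaces a vector $k$ by $k+e_m$. Raising $r_j$ by one, for $j<m$ and $r_j<r_{j+1}$, replaces a vector $k+e_{j+1}$ by $k+e_j$. Any two comparable nondecreasing sequences are joined by such steps, on raising the last coordinates first. This proves the final assertion.
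\end{proof}

\subsection{A single change of sign}\hfill

Call a real sequence \emph{single-crossing} if every term after a positive term is positive. This property passes to partial sums: if a partial sum is positive, then some term in it is positive, and hence so are all later terms. The following argument is of a type familiar from the theory of total positivity \cite{Karlin}.

\begin{lemma}\label{sign-lem}
Let $2\le m<n$ and $c\in\mathbb R$. The sequence
\[ a_R=E_u\big[(N-cD)\mathbf 1_{\{r_m=R\}}\big],\qquad R=0,1,2,\ldots, \]
is single-crossing.
\end{lemma}

\begin{proof}
We have $a_0=0$, since $N=D=0$ when $r_m=0$. For $0\le j<m$ put $z_j=j/m$, and define positive numbers $H(j,r)$ by
\[ \sum_{r\ge0}H(j,r)x^r=\frac1{1-z_jx}\prod_{i=1}^{m-1}\frac1{1-z_ix}. \]
Thus $H(j,r)$ is the sum of $(k_j+1)\prod_{i=1}^{m-1}z_i^{k_i}$ over $k_1+\cdots+k_{m-1}=r$, with $k_0=0$.

Let $R\ge1$, and apply \eqref{unif-shift} with $f$ the indicator function of $\{m+1+R\}$. Then $W_j[f]$ is a sum over the event $r_m=R-1$, on which $p_u(k)$ is proportional to $\prod_{i=1}^{m-1}z_i^{k_i}$. Grouping terms by the value $r$ of $r_{m-1}$, we find that $a_R$ is a positive multiple of
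\[ \sum_{r=0}^{R-1}(R-r)\beta_r=\sum_{s=0}^{R-1}\sum_{r=0}^s\beta_r,\qquad\text{where}\quad\beta_r=\frac1{m+r+1}\sum_j(j-c)\,\omega_jH(j,r). \]
So it suffices to show that $(\beta_r)$ is single-crossing. This will follow if the mean of $j$ for the weights $\omega_jH(j,r)$ is nondecreasing in $r$. By reweighting, we need only check that $H(j,r+1)/H(j,r)$ is nondecreasing in $j$.

Let $0\le i<j<m$, and let $g_r$ be the coefficient of $x^r$ in
\[ \frac1{(1-z_ix)(1-z_jx)}\prod_{h=1}^{m-1}\frac1{1-z_hx}, \]
with $g_{-1}=0$. This sequence is a convolution of geometric sequences, and convolution preserves log-concavity of positive sequences \cite{Hoggar}. So $g_r^2\ge g_{r-1}g_{r+1}$. Since $H(j,r)=g_r-z_ig_{r-1}$ and $H(i,r)=g_r-z_jg_{r-1}$, we obtain
\[ H(j,r+1)H(i,r)-H(i,r+1)H(j,r)=(z_j-z_i)(g_r^2-g_{r-1}g_{r+1})\ge0. \qedhere \]
\end{proof}

\subsection{Comparing the thresholds}\hfill

We use Harris's inequality: two bounded, coordinatewise nondecreasing functions of finitely many independent real random variables have nonnegative covariance (\cite{Harris}; see \cite{EPW} for this generality).

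\begin{proof}[Proof of Proposition \ref{compare-prop}]
If $m=1$, then $N=0$ and there is nothing to prove. Let $m\ge2$, and put $c=c_m\ge0$ and $Z=N-cD$. Then $E_u[Z]=0$, and we must show that $E_\mu[Z]=E_u[\Lambda Z]\ge0$.

\smallskip
\emph{Step 1: reduction to two coordinates.} Under $u$, the probability of $(r_1,\ldots,r_m)$ is proportional to
\[ \Big(\frac mn\Big)^{r_m}\prod_{j=1}^{m-1}\Big(\frac j{j+1}\Big)^{r_j}. \]
Hence the law of $r_j$ given $r_{j+1},\ldots,r_m$ is obtained by restricting a fixed sequence of positive weights to $[0,r_{j+1}]$ and normalizing. It depends only on $r_{j+1}$, and it increases stochastically with $r_{j+1}$.

Condition on $(r_{m-1},r_m)=(r,R)$, and generate $r_{m-2},\ldots,r_1$ in turn by applying inverse distribution functions to independent uniform random variables. Each $r_j$ is then a nondecreasing function of these variables and of $r$, and does not involve $R$. Let $\bar\Lambda(r,R)$, $\bar U(r)$ and $\bar Z(r,R)$ be the conditional means of $\Lambda$, $U$ and $Z$ under $u$. By Lemma \ref{LR-lem}, $\bar\Lambda$ is nondecreasing in both arguments. Also $\bar U$ is nonnegative and nondecreasing.

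Harris's inequality gives $E_u[\Lambda U\mid r,R]\ge\bar\Lambda\bar U$. Given $(r,R)$, the variable $Z$ is an increasing affine function of $U$, so
\begin{equation}\label{harris}
E_u[\Lambda Z\mid r,R]\ge\bar\Lambda(r,R)\,\bar Z(r,R).
\end{equation}

\smallskip
\emph{Step 2: the sign of $\bar Z$.} Since $\ell'-\ell=R-r+1$ and $\ell\ell'D=m(\ell'-\ell)-\ell$, we have
\[ \ell\ell'\bar Z(r,R)=c(m+r)-\big(cm-\bar U(r)\big)(R-r+1). \]
This is nonnegative when $r=R$. If it is negative, then $cm-\bar U(r)>0$, and so it stays negative when $r$ is lowered or $R$ is raised. Therefore there is a nondecreasing function $\rho$, with $0\le\rho(R)\le R$, such that $\bar Z(r,R)<0$ exactly when $r<\rho(R)$.

Put $\lambda_R=\bar\Lambda(\rho(R),R)$, which is nondecreasing in $R$. The difference $\bar\Lambda(r,R)-\lambda_R$ is nonpositive for $r<\rho(R)$ and nonnegative for $r\ge\rho(R)$. Hence $\bar\Lambda\bar Z\ge\lambda_R\bar Z$ for all $0\le r\le R$. With \eqref{harris}, this gives
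\[ E_\mu\big[Z\mathbf 1_{\{r_m=R\}}\big]\ge\lambda_Ra_R, \]
where $a_R$ is as in Lemma \ref{sign-lem}.

\smallskip
\emph{Step 3: summing over $R$.} We have $\sum_Ra_R=E_u[Z]=0$. If no $a_R$ is positive, then they all vanish and we are done. Otherwise, let $R_0$ be the first index with $a_{R_0}>0$. Lemma \ref{sign-lem} shows that $\lambda_Ra_R\ge\lambda_{R_0}a_R$ for every $R$. Thus $E_\mu[Z]\ge\lambda_{R_0}\sum_Ra_R=0$. The sums converge absolutely because $Z$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
For $\mo(n)\le m<n$, Proposition \ref{compare-prop} and \eqref{criterion} give $\theta_m(\mu)\ge\theta_m\ge\xi$. By \eqref{threshold}, the cost for $\mu$ is nondecreasing from $\mo(n)$ onward, so its smallest minimizer is at most $\mo(n)$. The last assertion follows from Theorem \ref{main1}(1).
\end{proof}

\section{All four models}\label{four-sec}

With unnumbered shelves the term $\eta_m/\ell'$ in Lemma \ref{path-lem} is no longer zero. We control it using a consequence of Lemma \ref{LR-lem}: for every $\mu$, every $g\ge0$ and $1\le j\le m$,
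\begin{equation}\label{shift-ineq}
E[\tau_j\,g(\tau)]\ge\frac jn\,E[(\tau_j+1)\,g(\tau+e_j)].
\end{equation}

\begin{lemma}\label{crude-lem}
The following hold for every $\mu$.
\begin{enumerate}
\item For $2\le m<n$, we have $E[1/\ell']\le\big(1+\frac{24n}{m^2-1}\big)E[N]$.
\item For $2\le m\le n$, in each model, we have $F(m)\ge\frac{(m-1)(2m-1)}{24n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $N\ge U/(\ell\ell')\ge(\ell-m)/(\ell\ell')$. By \eqref{shift-ineq}, we also have
\[ E\Big[\frac U{\ell\ell'}\Big]\ge\sum_j\frac{j(m-j)}n\,E\Big[\frac1{(\ell+1)(\ell'+1)}\Big]\ge\frac{m^2-1}{24n}\,E\Big[\frac m{\ell\ell'}\Big]. \]
Now write $1/\ell'=(\ell-m)/(\ell\ell')+m/(\ell\ell')$.

(2) For $0\le j<m$, put $y_j=E[(\tau_j+1)/(\ell_m+1)]$. Conditionally on the order of entry, this expectation equals $\int_0^1E[x^{\ell_m}]\,dx/(1-q_jx)$. So $y_j$ is nondecreasing in $j$. Moreover $\sum_jy_j=E[\ell_m/(\ell_m+1)]\ge\frac12$.

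All costs are nonnegative, and $\sP(j)\ge j/2$. Applying \eqref{shift-ineq} with $m-1$ in place of $m$, and then reweighting, we get
\[ F(m)\ge\frac12\sum_jjE\Big[\frac{\tau_j}{\ell_m}\Big]\ge\frac1{2n}\sum_jj^2y_j\ge\frac1{4nm}\sum_jj^2=\frac{(m-1)(2m-1)}{24n}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
Put $L=\log_2n$. All implied constants below are absolute. By enlarging $C$, we may assume that $n$ is large. Since $F(1)=O(L)$, Lemma \ref{crude-lem}(2) shows that $\mo(n;\mu)\le n^{2/3}$.

Let $m\le n^{2/3}$. From the table of costs and \eqref{b-deriv},
\[ s^*(m)-\sP(m)=\frac23\alpha L-\frac m2+O(1),\qquad\sP(m)-\sP(j)=\frac{m-j}2\Big(1+O\Big(\frac1n\Big)\Big) \]
for $0\le j<m$. For unnumbered shelves $\eta_m=\frac1m\sum_j(\sigma_j-\sigma_m)$, so in every model $0\le\eta_m=O(m/n)$. Lemma \ref{path-lem} now gives
\begin{equation}\label{delta}
\Delta_m:=\frac{2\big(F(m+1)-F(m)\big)}{E[D]}=\Big(1+O\Big(\frac1n\Big)\Big)c_m(\mu)+m-\frac43\alpha L+O(1)-\frac{2\eta_mE[1/\ell']}{E[D]}.
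\end{equation}

First let $\alpha L\le m\le n^{2/3}$, and put $d=m-\alpha L$. By Lemma \ref{crude-lem}(1), the last term of \eqref{delta} is $O(m/n+1/m)\,c_m(\mu)$. The total coefficient of $c_m(\mu)$ is thus $1+O(m/n+1/m)$, which is positive for large $n$. Proposition \ref{compare-prop} and Lemma \ref{true-lem} give $c_m(\mu)\ge m/3-1$. Therefore
\[ \Delta_m\ge\frac43d-O\Big(1+\frac{m^2}n\Big)\ge\frac43d-O\big(1+n^{-1/3}d\big). \]
This is positive as soon as $d$ exceeds an absolute constant. Hence $\mo(n;\mu)\le\alpha L+O(1)$.

Next let $\mu=u$ and $m\le\alpha L$. Lemma \ref{true-lem} gives $c_m\le m/3+O(1)$. Dropping the last term of \eqref{delta}, which is nonpositive, we obtain
\[ \Delta_m\le\frac43(m-\alpha L)+O(1). \]
So $F$ is strictly decreasing up to $\alpha L-O(1)$, and $\mo(n)\ge\alpha L-O(1)$.
\end{proof}

\appendix
\section{List of symbols}\label{app}

\begin{center}
\begin{tabular}{lll}
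$\mu$, $u$ & request distribution, uniform distribution & \S1.1\\
$\ell_m$ & number of requests until the pile has size $m$ & \S1.1\\
$\tau_j$ & number of repeated requests at pile size $j$ & \S1.1\\
$K_m$, $F(m)$ & total cost, expected cost per request & \S1.1\\
$s^*(m)$, $\sP(j)$ & cost of fetching and reshelving, cost of a pile search & \S1.2\\
$\widetilde F$, $\tmo$ & approximate cost and its smallest minimizer & \S1.2\\
$\ell$, $\ell'$ & $\ell_m$ and $\ell_{m+1}$ & \S2\\
$U$, $N$, $D$ & $\sum_j(m-j)\tau_j$, \ $U/\ell-U/\ell'$, \ $m/\ell-(m+1)/\ell'$ & \S2\\
$c_m(\mu)$, $\theta_m(\mu)$ & $E[N]/E[D]$ and the associated threshold & \S2.3\\
$\omega_j$ & $2m$ for $j=0$, and $m-j$ for $0<j<m$ & \S2.3\\
$\widetilde c_m$, $\widetilde\theta_m$ & approximate counterparts of $c_m$ and $\theta_m$ & \S3.1\\
$r_j$, $\Lambda$ & partial sums of $\tau$, likelihood ratio $p_\mu/p_u$ & \S4
\end{tabular}
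\end{center}

\end{document}
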